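# How Far Should You Walk? Sharp Conditions for Walk Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether random walks improve skip-gram with negative sampling (SGNS) at fixed width was recently reduced to the sign of a quadratic in the walk weights. That result concerns the population loss. It caps the scores and requires each omitted eigenvalue to be less than half of each retained one. We remove the cap and show that any spectral gap suffices. At a tie, we identify the cubic functional that selects the optimum and show that uniqueness can fail. We then determine the global optimum on a single sparse graph, with sampling noise as large as the signal. Under the original cap and with at least two negatives, this holds down to the Kesten–Stigum threshold. The resulting formulas for AUC and probability loss can reverse the population comparison. They also give an asymptotically optimal choice of walk weights for probability loss, computed from the observed graph.

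## 1 Introduction

An embedding of fixed width makes two kinds of error. It leaves out part of the edge structure, and it fits part of the noise in the observed graph. At weak contrast, training on longer walks shrinks whatever the embedding represents. To decide whether this helps, we need to know which score SGNS selects and how both errors respond to shrinkage.

The walk-averaging paper of Anonymous (2026), which we call WA, treats the first error. Its Theorem 2 identifies the population SGNS optimum, and its Theorem 1 turns that optimum into criteria for AUC and negative log-likelihood (NLL). The proof of optimality uses the least curvature of the logistic loss over all feasible scores. This is the source of both the score cap and the factor one half in the spectral condition. The transfer to samples covers dense graphs at fixed contrast, where the second error vanishes.

The obstacle to going further is a competitor that is large on a small set, where the loss has little curvature. We exclude such competitors, first in the population and then on a sampled graph.

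### 1.1 Our contributions

Theorem 1 strengthens WA's Theorem 2. With no bound on scores or factors, a global minimizer exists and is uniformly close to a constant. Under any spectral gap it is unique and has WA's expansion. Without a gap, a cubic functional selects it. An example shows that the gap condition cannot be dropped.

Theorem 2 identifies the global SGNS optimum on one sparse graph when squared contrast times mean degree is of constant order or larger. At constant order, this optimum does not approach the population optimum on the scale of the signal.

Theorem 3 gives its leading AUC and NLL changes, with both errors included. WA's coefficients, in their sparse limit, are the noiseless case. At every finite signal-to-noise ratio covered, some walking strictly improves NLL. Corollary 1 estimates the best amount from the graph. WA leaves such a selection rule open.

### 1.2 Related work

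Levy and Goldberg (2014) and Qiu et al. (2018) identify the SGNS optimum without a rank constraint. Karkada et al. (2025) solve the rank-constrained problem for a polynomial approximation of the loss. Davison and Austern (2023) and Davison et al. (2023) prove consistency of trained embeddings, including on sparse graphs, when noise is asymptotically negligible. Zhang and Tang (2024) show that longer windows can aid estimation for a spectral factorization. Kojaku et al. (2024) argue, by linearizing that factorization, that node2vec reaches the detectability limit. Our results concern the rank-constrained logistic loss itself.

The outlier and overlap formulas below are those of spiked Wigner matrices (Benaych-Georges and Nadakuditi, 2011); Tiomoko Ali and Couillet (2016) treat degree-corrected graphs. Optimal shrinkage of noisy spectral estimates is also known (Shabalin and Nobel, 2013; Gavish and Donoho, 2017). Lesieur et al. (2017) and Grant et al. (2025) reduce nonquadratic low-rank estimation to Gaussian models. The new step here is to prove that SGNS performs this shrinkage. Its weights are sparse and dependent, and its competitors may be far larger than the signal in individual entries.

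## 2 Model and evaluation

The model, loss and metrics are those of WA.

**Assumption 1 (Weak-contrast graphon).** On a probability space $(\mathcal X,\zeta)$, let $w$ be bounded above and away from zero, with $\int w\,d\zeta=1$. Put $d\mu=w\,d\zeta$. Let $k$ be bounded and symmetric, with $\int k(x,y)\,d\mu(y)=0$. Edge probabilities are
$$p(x,y)=v\,w(x)w(y)\{1+\eta k(x,y)\}.\tag{1}$$
The operator $K$ with kernel $k$ on $L^2(\mu)$ has orthonormal eigenfunctions $u_j$ and eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Fix $m\ge1$ with $\lambda_m\ne0$.

The retained and omitted kernels are $f=\sum_{j=1}^m\lambda_ju_j\otimes u_j$ and $r=k-f$. Write $\mathsf R$ for the operator with kernel $r$, and set $u_0=1$.

**Definition 1 (Walk objective).** A lag law is a probability distribution $(\omega_\ell)_{\ell\ge1}$ with $\omega_1>0$. A score is a kernel $F(x,y)=U(x)^\top V(y)$ with measurable $U,V:\mathcal X\to\mathbb R^{m+1}$. For $b>1$ negatives, its loss is
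$$\mathcal L(F)=\frac1{1+b}\iint\{R\log(1+e^{-F})+b\log(1+e^F)\}\,d\mu\,d\mu,\tag{2}$$
where $R=1+\sum_\ell\omega_\ell\eta^\ell K^\ell$. Its prediction is $q=v\,(w\otimes w)\,be^F$.

We abbreviate $\theta=1/(1+b)$, $\varepsilon=\eta\omega_1$ and $\beta=\omega_2/\omega_1^2$. Powers of $K$ are operator powers. The subscript $1$ on a prediction denotes one-step training.

**Definition 2 (Metrics).** Draw a candidate pair, from $\zeta^2$ in the population, and give it a fresh $\mathrm{Bern}(p)$ label. The excess NLL is $\mathcal R(q)=\mathbb E\,\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))$. The AUC is the probability that $q$ ranks a positive candidate above an independent negative one, with half credit for ties.

Let $X,X'$ be independent with law $\zeta$, and put $Z=w(X)w(X')$. WA's Theorem 1 fixes $v$ with $vZ$ bounded away from one. It assumes $q_\omega=vZ(1+\varepsilon f)+O_\infty(\eta^2)$ and, with $t=1-\omega_1$, gives
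$$\begin{aligned}\mathcal R(q_\omega)-\mathcal R(q_1)&=\frac{\eta^2}2\,\mathbb E\Big[\frac{vZ}{1-vZ}(t^2f^2+2tfr)\Big]+O(\eta^3),\\ \mathrm{AUC}(q_\omega)-\mathrm{AUC}(q_1)&=-\frac{\eta^2}{2(1-v)}\int h(z)^2z^2\,\mathrm{Cov}(f,\,t^2f+2tr\mid Z=z)\,dz+o(\eta^2).\end{aligned}\tag{3}$$
The second line requires a density $h\in L^2$ for $Z$ and an almost everywhere weakly continuous conditional law of $(f,r)$.

## 3 The population optimum without a cap

### 3.1 Minimizing score

Let $P$ project onto the span of $u_0,\dots,u_m$, and let $Q=I-P$. For a bounded symmetric kernel $T$, WA defines
$$\mathcal S(T)=PTP+\sum_{j=0}^m(z_j\otimes u_j+u_j\otimes z_j),\tag{4}$$
where $z_0=QTu_0$ and $z_j=\lambda_j(\lambda_j-\mathsf R)^{-1}QTu_j$ for $j\ge1$.

To cover ties, let $\mathcal T$ be the set of best rank-$m$ approximations to $k$ in $L^2(\mu^2)$, symmetric or not. Define
$$\Gamma(g)=\iint\Big\{\frac\theta2\,kg^2+\frac{1-2\theta}6\,g^3\Big\}\,d\mu\,d\mu-\beta\langle K^2,g\rangle.\tag{5}$$

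**Theorem 1 (The unrestricted SGNS minimum).** *Under Assumption 1, fix a lag law. There are $c,C>0$ such that the following hold for all sufficiently small $\eta>0$.*

*(a) The loss attains its minimum over all scores. Every minimizer satisfies $\|F+\log b\|_\infty\le C\eta$.*

*(b) If $|\lambda_{m+1}|<|\lambda_m|$, the minimizer is unique almost everywhere, and*
$$F=-\log b+\varepsilon f+\varepsilon^2\mathcal S\big(\beta K^2-\tfrac12f^2-\theta rf\big)+O_\infty(\eta^3).\tag{6}$$
*Here $f^2$ and $rf$ are pointwise products. Every score $F'$ satisfies*
$$\mathcal L(F')-\mathcal L(F)\ge c\iint\min\{|F'-F|,|F'-F|^2\}\,d\mu\,d\mu.\tag{7}$$

*(c) With or without a gap, every sequence of minimizers with $\eta\to0$ has a subsequence along which $(F+\log b)/\varepsilon$ converges in $L^2$ to a minimizer of $\Gamma$ on $\mathcal T$.*

WA proves (6) for scores with $|F|\le\log(3b/2)$, assuming $|\lambda_{m+1}|<|\lambda_m|/2$. Part (a) shows that every fixed cap above $\log b$ is inactive. On a capped class, (7) is quadratic growth, so Theorem 1 contains WA's theorem. Exponentiating (6) extends the criteria (3) to the uncapped optimum under any gap.

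Appendix A gives the proof. Its main step refits the rows of a near-minimizer and then its columns. These two refits remove all large entries without increasing the loss.

### 3.2 A tied cutoff

The gap in part (b) is needed. Take $m=1$ and $k=u\otimes u-\tilde u\otimes\tilde u$. Let $u,\tilde u$ be bounded, independent, centered and of unit variance under $\mu$, with third moments $1$ and $0$. Then $\mathcal T$ consists of the kernels
$$g_a=(u\cos a-\tilde u\sin a)\otimes(u\cos a+\tilde u\sin a).$$
With $x=\cos^2a$, independence gives
$$\Gamma(g_a)=\frac\theta2x^2+\frac{1-2\theta}6x^3-\beta(2x-1).$$
This is strictly convex on $[0,1]$, with derivative $-2\beta$ at zero and $1/2-2\beta$ at one.

One-step training therefore retains $-\tilde u\otimes\tilde u$, while $\beta\ge1/4$ retains $u\otimes u$. For $0<\beta<1/4$ the limit is nonsymmetric, so a minimizer and its transpose are distinct minimizers. At a tie, walking can change the represented direction at first order, and the hypothesis of (3) fails.

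## 4 From the population to one sparse graph

### 4.1 The fitted score

Draw $X_1,\dots,X_n$ independently from $\zeta$. Form a simple graph with adjacency $A$ and independent edges of probabilities $p_{ij}=p(X_i,X_j)$. Write $d_i$ for its degrees, $\pi_i=d_i/\sum_jd_j$, and $\mathsf P=\mathrm{diag}(d)^{-1}A$.

**Definition 3 (Sampled objective).** The sampled loss is (2) with $\pi$ in place of $\mu$ and $R_{ij}=\sum_\ell\omega_\ell(\mathsf P^\ell)_{ij}/\pi_j$. Fix $L>\log b$. Feasible scores have rank at most $m+1$ and entries in $[-L,L]$. A fit $\widehat F$ is any feasible score whose loss is within $o_P(\eta^2)$ of the minimum. It predicts
$$\widehat q_{ij}=b\,e^{\widehat F_{ij}}\,d_id_j\Big/\sum_ld_l.$$
The metrics use a uniform candidate $i\ne j$, conditionally on the positions and the graph.

**Assumption 2 (Sparse sampling).** As $n\to\infty$, let $v\to0$ and $\eta\to0$. The degree scale $D=nv$ satisfies $D/\log^4n\to\infty$ and $\eta^2D\to\tau\in(0,\infty]$. With $\kappa=(1+b)e^L/(1+e^L)^2$, assume
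$$|\lambda_{m+1}|<|\lambda_m|,\qquad \tau\lambda_m^2>\max\{1,\kappa^{-1}-1\}.\tag{8}$$
The lag law may depend on $n$ and on the graph, provided $\omega_1\to1-t$ in probability for a constant $t\in[0,1)$.

WA's cap $L=\log(3b/2)$ gives $\kappa>1/2$ whenever $b\ge2$. The second condition in (8) is then $\tau\lambda_m^2>1$, the Kesten–Stigum threshold. Below it, no estimator correlates with the communities of a balanced two-block model (Deshpande et al., 2017).

Put $s_j=1/(\tau\lambda_j^2)\in[0,1)$ for $j\le m$. Let $\nu_1,\dots,\nu_m$ be the eigenvalues of $\mathsf P$ of largest modulus after removing the constant mode. Let $\phi_j$ be corresponding eigenvectors, orthonormal in $L^2(\pi)$.

**Theorem 2 (The sampled SGNS minimum).** *Under Assumptions 1 and 2, every fit satisfies*
$$\Big\|\widehat F+\log b-\omega_1\sum_{j=1}^m\nu_j\,\phi_j\otimes\phi_j\Big\|_{L^2(\pi^2)}=o_P(\eta).\tag{9}$$
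*After reordering, $\nu_j/\eta\to\widehat\lambda_j:=\lambda_j(1+s_j)$ in probability.*

The proof allows a competitor to have reduced curvature on any $o(n)$ rows and columns. We show that no choice of those rows and columns lets it extract more from the noise. Appendices B and C give the argument.

### 4.2 Ranking and probability loss

Sampling replaces $f$ by a noisy kernel. For independent standard normal variables $\xi_j,\xi_j'$, independent of $X,X'$, define
$$\widehat u_j=\sqrt{1-s_j}\,u_j(X)+\sqrt{s_j/w(X)}\,\xi_j,\qquad \widehat f=\sum_{j=1}^m\widehat\lambda_j\widehat u_j\widehat u_j',\qquad \widehat r=k(X,X')-\widehat f.\tag{10}$$
Here $\widehat u_j'$ uses $(X',\xi_j')$. The four coefficients are
$$A_R=\sum_{j=1}^m\lambda_j^2(1+s_j)^2,\qquad C_R=-\frac2\tau\sum_{j=1}^m(1+s_j),\tag{11}$$
$$A_A=2\int h(z)^2z^2\,\mathrm{Var}(\widehat f\mid Z=z)\,dz,\qquad C_A=2\int h(z)^2z^2\,\mathrm{Cov}(\widehat f,\widehat r\mid Z=z)\,dz.\tag{12}$$

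**Theorem 3 (Walk averaging with sampling noise).** *Under Assumptions 1 and 2,*
$$\mathcal R(\widehat q_\omega)-\mathcal R(\widehat q_1)=\frac{v\eta^2}2\{t^2A_R+2tC_R+o_P(1)\}.\tag{13}$$
*If $Z$ has a bounded density $h$, then also*
$$\mathrm{AUC}(\widehat q_\omega)-\mathrm{AUC}(\widehat q_1)=-\frac{\eta^2}4\{t^2A_A+2tC_A+o_P(1)\}.\tag{14}$$

At $\tau=\infty$ we have $\widehat f=f$, and these are the limits of (3) as $v\to0$. In that limit walking never improves the leading NLL, because $\mathbb E[Zfr]=0$. At finite $\tau$ the cross term $C_R$ is strictly negative, whatever the omitted kernel. The fitted eigenvalues are too large and the fitted directions are partly noise, and walking compensates for both.

### 4.3 Choosing the window

**Corollary 1 (A selection rule).** *Under Assumptions 1 and 2, let $\tau<\infty$ and $t^*=-C_R/A_R\in(0,1)$.*

*(a) With probability tending to one, walking improves NLL if $0<t<2t^*$ and worsens it if $t>2t^*$.*

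*(b) Let $\bar d$ be the observed mean degree. Any lag law with*
$$\omega_1=\frac{\sum_{j\le m}|\nu_j|\,(\nu_j^2-4/\bar d)_+^{1/2}}{\sum_{j\le m}\nu_j^2}\tag{15}$$
*attains the least limiting NLL among the lag laws allowed by Assumption 2.*

*(c) Suppose $r=0$ and $Z$ has a bounded density. For all sufficiently large finite $\tau$, we have $C_A<0$, so a small amount of walking also improves AUC.*

For one retained mode, $t^*=2/(1+\tau\lambda_1^2)$. A uniform window of length $T\ge2$ then beats one step in NLL when $\tau\lambda_1^2<(3T+1)/(T-1)$. In part (c) nothing is omitted, so the population formulas permit no leading gain in either metric. Appendix D proves Theorem 3 and the corollary.

## 5 Scope

WA reports that NLL often improves on its smallest sampled graphs although the population comparison worsens. Theorem 3 proves a reversal in that direction. It does not predict their numbers, since those fits have active row-norm constraints.

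**Limitations and conclusion.** All results assume weak contrast and stationary negatives. The sampled results retain a score cap, and we do not know whether the term $\kappa^{-1}-1$ in (8) is needed for large caps. They apply to a finite corpus or a training algorithm only if it reaches the accuracy in Definition 3. Within this setting, any spectral gap identifies the population optimum, and the observed spectrum and mean degree determine the best walk weight for NLL.

## A The population minimum

We locate near-minimizers in $L^1$, improve this to a uniform bound, and then compare a minimizer with every other score.

Put $c_0=-\log b$, $E=R-1$, and
$$\varphi(z)=\frac{\log(1-\theta+\theta e^z)-\theta z}{\theta(1-\theta)}=\frac{z^2}2+\frac{1-2\theta}6z^3+O(z^4).$$
Substitution in (2) gives $\mathcal L(c_0+\Delta)-\mathcal L(c_0)=\theta(1-\theta)J(\Delta)$, where
$$J(\Delta)=\iint\{(1+\theta E)\varphi(\Delta)-E\Delta\}.\tag{16}$$
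In the population, $E=\varepsilon k+\varepsilon^2\beta K^2+O_\infty(\varepsilon^3)$. The function $\varphi$ is strictly convex and comparable to $\psi(z)=\min(|z|,z^2)$. For small $\varepsilon$, it follows that
$$c\psi(z)-C\varepsilon^2\le(1+\theta E)\varphi(z)-Ez\le C\psi(z)+C\varepsilon^2,\qquad |z|\le\varepsilon+\psi(z)/\varepsilon.\tag{17}$$

A score of finite loss is therefore integrable. Its factors can be taken integrable too. In a representation with the fewest terms, the vectors $U(x)$ of integrable rows span the factor space, so each coordinate of $V$ is a combination of integrable rows. The same holds for $U$.

Write $\Delta=\bar\Delta+\rho_1\otimes1+1\otimes\rho_2+\Delta^\circ$, where $\bar\Delta$ is constant, $\rho_1,\rho_2$ are centered, and $\Delta^\circ$ is centered in each variable. If $c_0+\Delta$ is a score and $c_0+\bar\Delta\ne0$, a Schur complement gives
$$\operatorname{rank}\Big(\Delta^\circ-\frac{\rho_1\otimes\rho_2}{c_0+\bar\Delta}\Big)\le m.\tag{18}$$

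Each $g\in\mathcal T$ has the form $\sum_{j\le m}|\lambda_j|\,a_j\otimes a_j'$, with orthonormal families satisfying $Ka_j'=|\lambda_j|a_j$ and $Ka_j=|\lambda_j|a_j'$. These functions are centered and bounded by $\|k\|_\infty/|\lambda_m|$. Thus $c_0+\varepsilon g$ is a score, and $J(\varepsilon g)=\varepsilon^2J_*+O(\varepsilon^3)$ with $J_*=-\frac12\sum_{j\le m}\lambda_j^2$.

### A.1 Locating near-minimizers

**Lemma 1 (First-order limit).** *Let $\varepsilon\to0$, and let $c_0+\Delta$ be scores with $\limsup J(\Delta)/\varepsilon^2\le J_*$. Along a subsequence, $\Delta/\varepsilon$ converges in $L^1$ to an element of $\mathcal T$.*

*Proof.* By (17), $\iint\psi(\Delta)\le C\varepsilon^2$. Split $H=\Delta/\varepsilon$ into $H_1=H\mathbf 1\{|\Delta|\le\sqrt\varepsilon\}$ and $H_2=H-H_1$. Then $\|H_1\|_2\le C$ and $\|H_2\|_1\le C\sqrt\varepsilon$. Since $\varphi\ge0$,
$$J(\Delta)/\varepsilon^2\ge\tfrac12\|H_1\|_2^2-\langle k,H_1\rangle-o(1).$$

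Pass to a subsequence on which $H_1$ converges weakly to $g$ in $L^2$. By (18), $H^\circ$ is within $O(\varepsilon)$ in $L^1$ of a kernel of rank at most $m$. That rank bound says that all determinants of order $m+1$, formed by testing against bounded functions, vanish. It therefore passes to $g^\circ$.

Since $k=k^\circ$, the Eckart–Young theorem gives $\frac12\|g\|_2^2-\langle k,g\rangle\ge J_*$, with equality only on $\mathcal T$. Weak lower semicontinuity now forces $g\in\mathcal T$ and $\|H_1\|_2\to\|g\|_2$. Hence $H_1\to g$ in $L^2$, and $H\to g$ in $L^1$. □

### A.2 Removing large entries

**Lemma 2 (Two refits).** *There are $\delta,C>0$ such that the following holds for small $\varepsilon$. A score with $J(\Delta)\le\varepsilon^2(J_*+\delta)$ either satisfies $\|\Delta\|_\infty\le C\varepsilon$ or has strictly larger loss than a score that does.*

*Proof.* **Rows.** Replace each row of $F=c_0+\Delta$ by the element of the row space of $F$ with the least loss for that row. The row loss is continuous, strictly convex and coercive on this finite-dimensional space. Its minimizer is thus unique and measurable in $x$. Call the resulting score $F_1=c_0+\Delta_1$.

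The average row $\int F(x,\cdot)\,d\mu(x)$ is a candidate for every $x$. By Jensen's inequality for $\varphi$ and by (17), its row integral in (16) is at most $C\varepsilon^2$. Applying (17) to the optimal row gives
$$\operatorname{ess\,sup}_x\|\Delta_1(x,\cdot)\|_1\le C\varepsilon.$$

**A bounded basis.** The loss has not increased. By Lemma 1, choosing $\delta$ and $\varepsilon$ small makes $\Delta_1/\varepsilon$ arbitrarily close in $L^1$ to some $g=\sum_j|\lambda_j|a_j\otimes a_j'\in\mathcal T$. The row bound gives
$$U_0:=F_1u_0/c_0=1+O_\infty(\varepsilon),\qquad U_j:=F_1a_j'/(\varepsilon|\lambda_j|)=O_\infty(1).$$
With $a_0=1$, the matrix $(\langle U_i,a_j\rangle)_{0\le i,j\le m}$ is within $1/2$ of the identity in operator norm. So $U_0,\dots,U_m$ form a basis of the column space of $F_1$, and $\|\cdot\|_\infty\le C\|\cdot\|_1$ on that space.

**Columns.** Refit each column within this space to obtain $F_2=c_0+\Delta_2$. As for rows, $\|\Delta_2(\cdot,y)\|_1\le C\varepsilon$ for almost every $y$. Apply the norm comparison to $F_2(\cdot,y)-c_0U_0$. This gives $\|\Delta_2\|_\infty\le C\varepsilon$. By strict convexity, the loss strictly decreases unless $F_2=F$ almost everywhere. □

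*Proof of Theorem 1(a).* Scores with $\|\Delta\|_\infty\le C\varepsilon$ form a weakly compact subset of $L^2$, by the determinant description of rank. The loss is convex and continuous on $L^2$, so it attains a minimum on this set. Lemma 2 shows that the minimum is global and that every global minimizer lies in the set. □

### A.3 Uniqueness and growth

*Proof of (7).* Assume the gap, so that $\mathcal T=\{f\}$. Let $F=c_0+\Delta$ be any minimizer. Lemma 1 and part (a) give $\Delta/\varepsilon\to f$ in $L^2$. Thus $F$ has rank $m+1$ and least nonzero singular value $\varepsilon(|\lambda_m|+o(1))$.

The functions $Fu_0/c_0$ and $Fu_j/(\varepsilon\lambda_j)$ are uniformly bounded and asymptotically orthonormal. So the column space of $F$ has a uniformly bounded orthonormal basis, as does its row space. Let $P_1,P_2$ project onto these two spaces. The gradient
$$G=(1+\theta E)\varphi'(\Delta)-E$$
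satisfies $\|G\|_\infty\le C\varepsilon$ and $G/\varepsilon\to-r$ in $L^2$. Varying one factor at a time gives $P_1G=GP_2=0$.

Suppose (7) fails. There are then $\varepsilon\to0$ and scores $F'=F+Y$, with $Y\ne0$, whose excess loss is $o(\iint\psi(Y))$. By (17), $\iint\psi(Y)=O(\varepsilon^2)$. Lemma 1 applies to $F'$ and yields $\|Y\|_1=o(\varepsilon)$.

The block $B=P_1F'P_2$ is consequently invertible between the two spaces, with $\|B^{-1}\|=(1+o(1))/(\varepsilon|\lambda_m|)$. Since $F'$ has rank at most $m+1$, we have $F'=F'P_2B^{-1}P_1F'$. Therefore
$$\langle G,Y\rangle=\langle G,\,YP_2B^{-1}P_1Y\rangle.$$

Split $Y=Y_1+Y_2$ with $Y_1=Y\mathbf 1\{|Y|\le\sqrt\varepsilon\}$. The term with two copies of $Y_1$ has absolute value at most
$$\|G\|_{\rm op}\|B^{-1}\|\,\|(I-P_1)Y_1P_2\|_2\,\|P_1Y_1(I-P_2)\|_2\le\frac12\Big(\frac{|\lambda_{m+1}|}{|\lambda_m|}+o(1)\Big)\|Y_1\|_2^2.$$
Because the bases are bounded, the other terms total at most
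$$C\|G\|_\infty\|B^{-1}\|\,\|Y\|_1\|Y_2\|_1=o(\varepsilon)\|Y_2\|_1=o\Big(\iint\psi(Y_2)\Big).$$
On the other hand, $|\Delta|\le C\varepsilon$ gives
$$J(\Delta+Y)-J(\Delta)-\langle G,Y\rangle\ge(\tfrac12-o(1))\|Y_1\|_2^2+c\iint\psi(Y_2).$$
The gap now bounds the excess loss below by a fixed multiple of $\iint\psi(Y)$, a contradiction. This proves (7), and with it uniqueness. □

### A.4 The second-order term

*Proof of (6).* By uniqueness $F$ is symmetric, and stationarity is the operator identity $GF=0$. Write $\Delta=\varepsilon H=\varepsilon f+\varepsilon^2Y$, so that $\varepsilon\|Y\|_2\to0$. Taylor expansion gives
$$G=-\varepsilon r+\varepsilon^2(Y-T),\qquad T=\beta K^2-\theta kH-\tfrac{1-2\theta}2H^2+O_\infty(\varepsilon).$$
The products involving $H$ are pointwise, and $T$ is uniformly bounded.

Apply $GF=0$ to $u_0$ and to $u_j$, and use the rank constraint. As in WA's Appendix C, this gives one equation for each block:
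$$\begin{aligned}(Y-T)u_0&=-GYu_0/c_0,\\ \lambda_j(Y-T)u_j&=-\varepsilon^{-1}GYu_j=\mathsf RYu_j-\varepsilon(Y-T)Yu_j,\\ QYQ&=\varepsilon^2\,QYP(PFP)^{-1}PYQ.\end{aligned}\tag{19}$$
Here $\|(PFP)^{-1}\|\le C/\varepsilon$, and the gap makes $\lambda_j-\mathsf R$ invertible. Thus $\|Y\|_2\le C+C\varepsilon(1+\|Y\|_2)\|Y\|_2$, which implies $\|Y\|_2\le C$.

Since $\|G\|_\infty\le C\varepsilon$, the first two lines now bound each $\|Yu_j\|_\infty$. The third gives $QYQ=O_\infty(\varepsilon)$. Hence $Y$ is uniformly bounded and
$$T=\beta K^2-\tfrac12f^2-\theta rf+O_\infty(\varepsilon).$$
The inverse of $\lambda_j-\mathsf R$ is also bounded on $L^\infty$, because $\mathsf R$ maps $L^2$ boundedly into $L^\infty$. Solving (19) gives $Y=\mathcal S(T)+O_\infty(\varepsilon)$. □

### A.5 Selection at a tie

*Proof of Theorem 1(c).* For uniformly bounded $H$,
$$J(\varepsilon H)=\varepsilon^2\{\tfrac12\|H\|_2^2-\langle k,H\rangle\}+\varepsilon^3\Gamma(H)+O(\varepsilon^4).$$
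Let $c_0+\varepsilon H$ be a minimizer. By (18), $H^\circ$ lies within $C\varepsilon\|H-H^\circ\|_2^2$ in $L^2$ of a kernel of rank at most $m$. The expression in braces is therefore at least
$$J_*+(\tfrac12-C\varepsilon)\|H-H^\circ\|_2^2\ge J_*.$$
Comparison with $c_0+\varepsilon g$ gives $\Gamma(H)\le\Gamma(g)+O(\varepsilon)$ for every $g\in\mathcal T$. Lemma 1 and the uniform bound on $H$ finish the proof. □

## B The spectrum of the sampled graph

Write $w_i=w(X_i)$, $k_{ij}=k(X_i,X_j)$ and $\gamma=\tau^{-1/2}$. Define symmetric matrices with zero diagonal by
$$(K_n)_{ij}=\frac{\sqrt{w_iw_j}}n\,k_{ij},\qquad W_{ij}=\frac{A_{ij}-p_{ij}}{\sqrt{Dw_iw_j}},\qquad M=K_n+\gamma W.$$
For $l=0$ or $\lambda_l\ne0$, put $a_l(i)=\sqrt{w_i/n}\,u_l(X_i)$. Each such $u_l$ is bounded.

Assumption 2 implies $n^{-1/2}=o(\eta)$. Hoeffding's inequality and the law of large numbers for bounded U-statistics give, for fixed $l,l',l_0$,
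$$\begin{gathered}\frac1n\sum_iw_i=1+o(\eta),\qquad\max_i\Big|\frac1n\sum_jw_jk_{ij}\Big|=o(1),\\ \langle a_l,a_{l'}\rangle\to\delta_{ll'},\qquad\Big\|K_n-\sum_{l=1}^{l_0}\lambda_la_la_l^\top\Big\|_F^2\to\sum_{l>l_0}\lambda_l^2.\end{gathered}\tag{20}$$
We condition on positions in an event of probability tending to one on which these hold at deterministic rates. From here on, $o(\cdot)$ and $O(\cdot)$ for random quantities are in probability. Vector errors are Euclidean, and matrix errors are in operator norm unless stated otherwise.

### B.1 Eigenvector entries

Define polynomials by $\mathsf U_0=1$, $\mathsf U_1(x)=x$ and $\mathsf U_{h+1}=x\mathsf U_h-\mathsf U_{h-1}$. The next lemma uses their standard connection with walk counts (see Feldheim and Sodin, 2010).

**Lemma 3 (Gaussian coordinates).** *Every fixed joint moment of the variables $\sqrt n\,(\mathsf U_h(W)a_l)_i$, with $h\ge1$, converges to that of independent standard normals indexed by $(h,l,i)$. The convergence is uniform over the vertices involved.*

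*Proof.* For $i\ne j$ we have $\mathbb EW_{ij}=0$ and $\mathbb EW_{ij}^2=(1+o(1))/n$. Each fixed higher absolute moment is $o(1/n)$.

Expand a product of factors $\sqrt n\,(W^ha_l)_i$ into tuples of walks, and call the starting vertices roots. A tuple contributes only if it uses each of its edges at least twice. Every component of its union contains a root. So the number of free vertices is at most the number of edges, with equality only for a forest with one root per tree. Up to $o(1)$, only such forests contribute, with each edge used exactly twice.

Call the path from a walk's root to its endpoint its stem. The walk crosses each stem edge once and its other edges twice. Each stem edge thus belongs to exactly two stems. Stems that share an edge also share their first edge. It follows that nonempty stems come in identical pairs, and every other edge belongs to a single walk.

Such a tuple is determined, up to vertex labels, by the height sequences of the walks and a pairing of walks with equal root and equal positive final height. Every such choice occurs. Summing over labels gives $\langle a_l,a_{l'}\rangle$ for each pair and $\sqrt n\,a_l(i)$ for each closed walk.

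This is Wick's formula for the variables $\sum_{h'}c_{hh'}\xi_{h',l,i}$. Here $c_{hh'}$ counts nonnegative nearest-neighbor paths of length $h$ from $0$ to $h'$. We set $\xi_{0,l,i}=\sqrt n\,a_l(i)$, and the other $\xi$ are independent standard normals. The recurrence gives $x^h=\sum_{h'}c_{hh'}\mathsf U_{h'}(x)$, so triangular inversion proves the claim. □

A second-moment calculation now shows that the vectors $\mathsf U_h(W)a_l$, $h\ge0$, are asymptotically orthonormal. For $|g|<1$, put
$$y_l(g)=\sum_{h=0}^{h_n}g^h\,\mathsf U_h(W)a_l.$$
By a diagonal argument, we choose $h_n\to\infty$ slowly enough that these sums inherit the limits in Lemma 3. The recurrence gives
$$(1+g^2-gx)\sum_{h\le h_n}g^h\mathsf U_h(x)=1-g^{h_n+1}\mathsf U_{h_n+1}(x)+g^{h_n+2}\mathsf U_{h_n}(x).$$
Consequently
$$(1+g^2-gW)y_l(g)=a_l+o(1),\qquad\langle a_{l'},y_l(g)\rangle\to\delta_{ll'},\qquad n\sum_iy_l(g)_i^4=O(1).\tag{21}$$

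For $1\le l\le m$, set $\widehat y_l=\sqrt{1-s_l}\,y_l(\gamma/\lambda_l)$. The vectors $a_0,\widehat y_1,\dots,\widehat y_m$ are asymptotically orthonormal. By (20) and (21), $K_ny_l(g)=\lambda_la_l+o(1)$, and hence
$$M\widehat y_l=\widehat\lambda_l\widehat y_l+o(1).\tag{22}$$

### B.2 Reweighting a fixed small set

By (8), we can fix $\alpha>1/\kappa>1$ such that
$$x_0:=\gamma\sqrt{\max(1,\alpha-1)}<|\lambda_m|.$$
For a vertex set $S$, let $\Lambda_S$ be diagonal with entries $\sqrt\alpha$ on $S$ and $1$ elsewhere. Put $z(x)=x+\gamma^2/x$, read as $z(x)=x$ when $\gamma=0$. This function is strictly increasing on $[\gamma,\infty)$.

We use the following published bound. Let $Y$ be symmetric with zero diagonal and independent centered entries above it. Suppose $\mathbb EY_{ij}^2\le C/n$ and $\max_{ij}\|Y_{ij}\|_\infty=o(\log^{-2}n)$. For any deterministic $z_i>0$,
$$\|Y\|\le\max_i\Big\{\frac1{z_i}+\sum_j z_j\,\mathbb EY_{ij}^2\Big\}+o(1),\tag{23}$$
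in probability and in expectation. This combines the inequality of Brailovskaya and van Handel (2024) with Lehner's formula at a diagonal matrix. They are stated as Theorem 1.4 and Lemma 2.4 in Bandeira et al. (2023).

**Lemma 4 (Reweighted singular values).** *For deterministic sets with $|S|=o(n)$ and each fixed $j$,*
$$\sigma_j(\Lambda_SM\Lambda_S)\le z(\max\{x_0,|\lambda_j|\})+o(1).$$

*Proof.* Put $W_S=\Lambda_SW\Lambda_S$ and $g=\max(1,\alpha-1)^{-1/2}$. In (23), take $z_i=g$ off $S$ and an arbitrarily large constant on $S$. This gives
$$\|W_S\|\le\max(g+1/g,\,\alpha g)+o(1)=g+1/g+o(1).$$
Thus $\gamma\|W_S\|\le z(x_0)+o(1)$.

Fix $x>x_0$ different from every $|\lambda_l|$. With high probability, $\mathcal G=(z(x)-\gamma W_S)^{-1}$ is positive definite and bounded. For $y=y_l(\gamma/x)$, (21) gives $\gamma Wy=z(x)y-xa_l+o(1)$. The fourth-moment bound shows that $\Lambda_S$ changes $y$ and $a_l$ by $o(1)$. So the same equation holds with $W_S$, and
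$$\langle a_{l'},\mathcal Ga_l\rangle\to\delta_{ll'}/x.$$

By Sylvester's law of inertia, $\Lambda_SM\Lambda_S$ has as many eigenvalues above $z(x)$ as $\mathcal G^{1/2}\Lambda_SK_n\Lambda_S\mathcal G^{1/2}$ has above $1$. Use the approximation in (20) with $l_0$ large. The vectors $\sqrt x\,\mathcal G^{1/2}a_l$ are asymptotically orthonormal, so this number is $\#\{l:\lambda_l>x\}$ with high probability.

The same argument applies to $-M$, using $y_l(-\gamma/x)$. Hence $\#\{l:|\lambda_l|>x\}$ singular values exceed $z(x)$. Let $x$ decrease to $\max\{x_0,|\lambda_j|\}$. □

### B.3 All small sets at once

The set used in Appendix C depends on the graph, so Lemma 4 is not enough. The score cap supplies the concentration needed for a union bound. For a fixed constant $C$, put
$$\mathcal B=\{B:\operatorname{rank}B\le m,\ \|B\|_F\le C,\ \max_{ij}|B_{ij}|\le C/(n\eta)\},$$
$$\Phi_S=\sup_{B\in\mathcal B}\big\{\langle M,B\rangle-\tfrac12\|\Lambda_S^{-1}B\Lambda_S^{-1}\|_F^2\big\},\qquad\Sigma=\tfrac12\sum_{j\le m}\widehat\lambda_j^2.$$

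**Lemma 5 (Uniform bound).** *For every deterministic $\delta_n\to0$, $\max_{|S|\le\delta_nn}\Phi_S\le\Sigma+o(1)$.*

*Proof.* Substitute $B=\Lambda_SB'\Lambda_S$. Eckart–Young gives $\Phi_S\le\frac12\sum_{j\le m}\sigma_j(\Lambda_SM\Lambda_S)^2$. By Lemma 4, $\Phi_S\le\Sigma+o(1)$ along each deterministic sequence of allowed sets.

We now use Theorems 1.1 and 1.2 of Klein and Rio (2005). Let $\Xi$ be the supremum of a countable family of sums $\sum_ig_i(Y_i)$, where the $Y_i$ are independent. If the terms are centered and lie in $[-1,1]$, and each sum has variance at most $V$, then
$$\Pr\{|\Xi-\mathbb E\Xi|\ge x\}\le2\exp\Big(-\frac{x^2}{2V+4\mathbb E\Xi+3x}\Big).$$
For $B\in\mathcal B$, the independent terms of $n\langle W,B\rangle$ are bounded by $C/(\eta\sqrt D)=O(1)$. Their total variance is $O(n)$, and the expected supremum is at most $Cn\,\mathbb E\|W\|=O(n)$. Fix $\rho>0$. Over any deterministic subclass of $\mathcal B$, the supremum of $\gamma\langle W,B\rangle$ is thus within $\rho$ of its mean, except with probability $2e^{-c_\rho n}$.

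The remaining part of the expression defining $\Phi_S$ is deterministic and bounded. Partition $\mathcal B$ into $O(1/\rho)$ classes on which that part varies by at most $\rho$. Then $\Phi_S$ is within $2\rho$ of a deterministic number $c_S$, except with probability $C_\rho e^{-c_\rho n}$.

Apply the first paragraph to the sets maximizing $c_S$. This gives $\max_Sc_S\le\Sigma+2\rho+o(1)$. There are only $e^{o(n)}$ allowed sets, so a union bound gives $\max_S\Phi_S\le\Sigma+4\rho+o(1)$. Let $\rho\downarrow0$. □

## C The sampled SGNS minimum

Integrals, norms and centering of kernels now refer to $\pi$. Identities (16) and (18) remain valid. For a kernel $H$, write $\widetilde H_{ij}=\sqrt{\pi_i\pi_j}\,H_{ij}$, so that $\|H\|_2=\|\widetilde H\|_F$. Let $\Pi$ project onto the orthogonal complement of the vector $\sqrt\pi$.

### C.1 The walk operator

Write $d_i=Dw_i(1+\varrho_i)$. By (20) and Bernstein's inequality, uniformly in $i$,
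$$\varrho_i=\sqrt{\frac n{Dw_i}}\,(Wa_0)_i+o(\eta),\qquad\max_i\varrho_i^2=O\Big(\frac{\log n}D+\eta^2\Big)=o(\eta).\tag{24}$$
Also $\sum_id_i=nD(1+o(\eta))$.

Put $N=\mathrm{diag}(d)^{-1/2}A\,\mathrm{diag}(d)^{-1/2}$ and $\Omega=\mathrm{diag}(1+\varrho)^{-1/2}$. Then
$$N=\Omega\,(a_0a_0^\top+\eta K_n+D^{-1/2}W)\,\Omega+O(1/n).$$
The vector $\Omega a_0$ is a bounded multiple of $(\sqrt{\pi_i}/(1+\varrho_i))_i$, so $\|\Pi\Omega a_0\|^2=o(\eta)$. Since $\widetilde E=\sum_\ell\omega_\ell(\Pi N\Pi)^\ell$, we obtain
$$\Pi N\Pi=\eta\{\Pi M\Pi+o(1)\},\qquad\widetilde E=\varepsilon\{\Pi M\Pi+o(1)\}.\tag{25}$$
These estimates hold simultaneously for all lag laws with $\omega_1$ bounded below.

### C.2 Proof of Theorem 2

**Flat kernels.** Call $H$ flat if $\|H\|_2=O(1)$ and it is a sum of at most $m+2$ products $a\otimes a'$ with $\|a\|_\infty\|a'\|_\infty\le C\eta^{-1/4}$. Expanding its pointwise square gives
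$$\Big|\iint EH^2\Big|\le C\|\widetilde E\|\,\eta^{-1/2}=o(1).$$
Moreover $\|\varepsilon H\|_\infty\to0$, and $R\ge0$ gives $1+\theta E\ge1-\theta$. For flat kernels, therefore,
$$\varepsilon^{-2}\iint(1+\theta E)\varphi(\varepsilon H)=\tfrac12\|H\|_2^2+o(1).\tag{26}$$

**A comparison score.** Let $B_*=\sum_{l\le m}\widehat\lambda_l\widehat y_l\widehat y_l^\top$. Set to zero each entry of $\widehat y_l$ larger in modulus than $\eta^{-1/8}\sqrt{\pi_i}$. By (21), this changes the vector by $o(1)$. We obtain a flat kernel $H$ of rank at most $m$ with $\widetilde H=B_*+o(1)$, and $c_0+\varepsilon H$ is feasible. Equations (22), (25) and (26) give $J(\varepsilon H)/\varepsilon^2=-\Sigma+o(1)$.

From now on, let $c_0+\varepsilon H$ be a fit. The comparison score shows that $J(\varepsilon H)/\varepsilon^2\le-\Sigma+o(1)$.

**Separating large rows and columns.** Within the cap, $(1-\theta)\varphi''\ge\kappa$. Hence $(1+\theta E)\varphi(z)\ge\kappa z^2/2$. Since $H$ has rank at most $m+2$, (25) gives $\frac\kappa2\|H\|_2^2\le C\|H\|_2$, and so $\|H\|_2\le C$.

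Take a singular value decomposition of $H$ in $L^2(\pi)$. Let $S$ contain the vertices at which some left or right singular function exceeds $\eta^{-1/8}$ in modulus. Markov's inequality gives $|S|\le Cn\eta^{1/4}$. The restriction $H_{\rm in}$ of $H$ to $S^c\times S^c$ is flat. Put $H_{\rm out}=H-H_{\rm in}$.

By (18) and the bound $\|H\|_\infty\le2L/\varepsilon$, there is $B\in\mathcal B$ with $\|B-\Pi\widetilde H\Pi\|_F=O(\varepsilon)$. Therefore
$$J(\varepsilon H)/\varepsilon^2\ge\tfrac12\|H_{\rm in}\|_2^2+\tfrac\kappa2\|H_{\rm out}\|_2^2-\langle M,B\rangle-o(1).\tag{27}$$

**The large part vanishes.** Put $\|H\|_S=\|\Lambda_S^{-1}\widetilde H\Lambda_S^{-1}\|_F$. This norm is equivalent to $\|\cdot\|_2$, and
$$\|H\|_S^2\le\|H_{\rm in}\|_2^2+\alpha^{-1}\|H_{\rm out}\|_2^2.$$
The matrix $\widetilde H-\Pi\widetilde H\Pi$ has the form $x\sqrt\pi^\top+\sqrt\pi\,y^\top$, with $x,y$ of bounded norm. Also $\Lambda_S^{-2}\sqrt\pi=\sqrt\pi+o(1)$. Thus $H^\circ$ and $H-H^\circ$ are orthogonal for this norm up to $o(1)$. Substitution in (27) yields
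$$J(\varepsilon H)/\varepsilon^2\ge-\Phi_S+\tfrac12\|H-H^\circ\|_S^2+\tfrac12(\kappa-\alpha^{-1})\|H_{\rm out}\|_2^2-o(1).$$
Lemma 5 and the comparison score force both norms on the right to vanish. Returning to (27), we conclude that $\|\widetilde H-B\|_F=o(1)$ and
$$\langle M,B\rangle-\tfrac12\|B\|_F^2\ge\Sigma-o(1).\tag{28}$$

**Identifying the score.** Apply Lemma 4 with $S$ empty, together with (22). We get $\sigma_j(M)\to|\widehat\lambda_j|$ for $j\le m$, and $\sigma_{m+1}(M)\le(1-c)\sigma_m(M)$ with high probability for a fixed $c\in(0,1)$.

Let $M_m$ be the rank-$m$ truncation of $M$. We use the device of WA's Lemma 2: $M_m$ is also a best rank-$m$ approximation to $M_m+(M-M_m)/(1-c)$. Expanding that inequality gives, for every $B'$ of rank at most $m$,
$$\langle M,B'\rangle-\tfrac12\|B'\|_F^2\le\tfrac12\|M_m\|_F^2-\tfrac c2\|B'-M_m\|_F^2.$$
So every such matrix satisfying (28) is within $o(1)$ of $M_m$.

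This applies to $B$ and to $B_*$. By (25) and comparison with $B_*$, it also applies to the rank-$m$ truncation $B_0$ of $\Pi N\Pi/\eta$. Hence, in Frobenius norm,
$$\widetilde H=B_*+o(1)=B_0+o(1).\tag{29}$$
The matrix $\eta B_0$ represents the kernel $\sum_j\nu_j\phi_j\otimes\phi_j$, and the nonzero eigenvalues of $B_*$ tend to the $\widehat\lambda_j$. This proves Theorem 2. □

## D Ranking and probability comparisons

We write $\operatorname{avg}$ for an average over candidates, or over pairs of candidates.

### D.1 The prediction error

Set $\widehat u_l(i)=\sqrt{n/w_i}\,\widehat y_l(i)$ and $\chi_i=\gamma\sqrt{n/w_i}\,(Wa_0)_i$. By Lemma 3, at any fixed number of distinct vertices these variables are asymptotically distributed as in (10), with $\chi=\gamma\xi_0/\sqrt w$ for a further standard normal $\xi_0$. Given the positions, all the normals are independent. Define
$$e_{ij}=\frac{\widehat q_{ij}-p_{ij}}{v\eta},\qquad e^0_{ij}=w_iw_j\Big\{\chi_i+\chi_j+(1-t)\sum_{l\le m}\widehat\lambda_l\widehat u_l(i)\widehat u_l(j)-k_{ij}\Big\}.$$

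The decoder gives
$$\log(\widehat q_{ij}/p_{ij})=\log(1+\varrho_i)+\log(1+\varrho_j)+\varepsilon H_{ij}-\log(1+\eta k_{ij})+o(\eta).$$
By (24) and (29), this equals $\eta e^0_{ij}/(w_iw_j)$ up to a root-mean-square error $o(\eta)$. The cap makes it uniformly bounded. Also $\operatorname{avg}(e^0)^4=O(1)$ by (21).

On bounded intervals, $|e^x-1-x|\le C\min(|x|,x^2)$. We may therefore exponentiate and obtain
$$\operatorname{avg}(e-e^0)^2=o(1),\qquad\operatorname{avg}\,e^2\mathbf 1\{|e|>T\}=O(T^{-2})+o(1),\tag{30}$$
uniformly in $T\ge1$. The limiting error is $e_*=Z(\chi+\chi'-\widehat r-t\widehat f)$.

### D.2 Probability loss

*Proof of (13).* The ratio $\widehat q/p$ is bounded above and below, and $p=O(v)$. Thus
$$\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(\widehat q))=\frac{(\widehat q-p)^2}{2p}\{1+O(|\widehat q/p-1|)+O(v)\}.$$
By (30), $\mathcal R(\widehat q)/(v\eta^2)=\frac12\operatorname{avg}\{(e^0_{ij})^2/(w_iw_j)\}+o(1)$. Lemma 3, applied to the mean and variance, and the law of large numbers for the positions show that this tends to $\frac12\mathbb E[e_*^2/Z]$.

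Given the positions, $\chi+\chi'$ is centered and independent of $\widehat f$. Subtracting the value at $t=0$ therefore leaves $\frac12\mathbb E[Z(t^2\widehat f^2+2t\widehat f\widehat r)]$.

Finally, $\mathbb E[w(X)\widehat u_j\widehat u_l]=\delta_{jl}$, and
$$\bar f:=\mathbb E[\widehat f\mid X,X']=\sum_{j\le m}\lambda_j(1-s_j^2)u_j(X)u_j(X').$$
Hence $\mathbb E[Z\widehat f^2]=A_R$ and
$$\mathbb E[Z\widehat f\widehat r]=\sum_{j\le m}\lambda_j^2\{1-s_j^2-(1+s_j)^2\}=C_R.\qquad\square$$

### D.3 Ranking

*Proof of (14).* As in WA's Lemma 1, we integrate over nearly tied candidates. The errors are now random, dependent and unbounded, so the limit needs a separate argument.

**Regret as a band integral.** For candidates $c,c'$, put $x_{cc'}=(p_c-p_{c'})/(v\eta)$. Their predictions differ by $v\eta(x_{cc'}+e_c-e_{c'})$. Define
$$\Psi(x,a)=|x|\,\mathbf 1\{x(x+a)<0\}+\tfrac12|x|\,\mathbf 1\{x+a=0\}.$$
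Let $\bar p=\operatorname{avg}p=v(1+o(1))$. The weighted ranking identity (Menon and Williamson, 2016; equation (26) of WA) reads
$$\frac{\mathrm{AUC}(p)-\mathrm{AUC}(\widehat q)}{\eta^2}=\frac v{2\bar p(1-\bar p)}\cdot\frac1\eta\operatorname{avg}\Psi(x_{cc'},e_c-e_{c'}).\tag{31}$$

**Large errors.** The empirical distribution function of the $w_i$ is uniformly within $O(n^{-1/2})=o(\eta)$ of its limit. The same then holds for the products $w_iw_j$. Since $h$ is bounded, for every $c$ and $T\ge1$ the fraction of $c'$ with $|x_{cc'}|\le T$ is at most $CT\eta$.

Also $\Psi(x,a)\le|a|\mathbf 1\{|x|\le|a|\}$. Charge each comparison to the candidate with the larger error. Comparisons with $\max(|e_c|,|e_{c'}|)>T$ then contribute at most $C\operatorname{avg}e^2\mathbf 1\{|e|>T\}$ to (31). By (30), this is negligible as $T\to\infty$.

**The limit on the band.** Let $\phi$ be Lipschitz with compact support in $\mathbb R^3$, and consider $\eta^{-1}\operatorname{avg}\phi(x_{cc'},e_c,e_{c'})$. The band bound and (30) allow us to replace $e$ by $e^0$.

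With the factor $\eta^{-1}$, the contributing comparisons have total mass $O(1)$. Those that repeat a vertex, or contain a prescribed vertex, have mass $O(1/(n\eta))=o(1)$. Apply Lemma 3 at four and at eight distinct vertices. The conditional variance tends to zero, and the conditional mean may be computed with independent normals.

What remains is a U-statistic of order four in the positions. Its kernel is $O(1/\eta)$, so its variance is $O(1/(n\eta^2))=o(1)$. With primes now denoting an independent candidate, its mean is
$$\iint h(z)h(z-\eta x)\,\mathbb E\big[\phi(x+Zk-Z'k',e_*,e_*')\mid Z=z,\ Z'=z-\eta x\big]\,dx\,dz.$$

Only bounded $x$ contribute. Approximate the test function uniformly by sums of products $\phi_1(x)\phi_2(Zk,e_*)\phi_3(Z'k',e_*')$. For each product, continuity of translation in $L^2$ applies to $z\mapsto h(z)\mathbb E[\phi_3\mid Z'=z]$. After shifting $x$, the mean therefore tends to
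$$\int h(z)^2\,\mathbb E\Big[\int\phi(x,e_*,e_*')\,dx\;\Big|\;Z=Z'=z\Big]dz.$$

**Evaluating the limit.** The limiting measure is Lebesgue measure in $x$, so it gives no mass to the discontinuities of $\Psi$. Together with the bound on large errors, this extends the convergence to $\Psi$. Since $\int\Psi(x,a)\,dx=a^2/2$, expression (31) tends to
$$\frac12\int h(z)^2\,\mathrm{Var}(e_*\mid Z=z)\,dz.$$
The conditional variance exceeds its value at $t=0$ by
$$z^2\{t^2\,\mathrm{Var}(\widehat f\mid Z=z)+2t\,\mathrm{Cov}(\widehat f,\widehat r\mid Z=z)\}.$$
Subtracting the two regrets proves (14). □

### D.4 Proof of Corollary 1

We have $C_R<0$ and $A_R+C_R=\sum_j\lambda_j^2(1-s_j^2)>0$, so $t^*\in(0,1)$. Part (a) is the sign of the quadratic in (13), which is minimized at $t^*$.

For part (b), Theorem 2 and $\bar d/D\to1$ give
$$\frac{\nu_j^2-4/\bar d}{\eta^2}\to\lambda_j^2(1+s_j)^2-4\lambda_j^2s_j=\lambda_j^2(1-s_j)^2.$$
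Thus (15) converges in probability to $(A_R+C_R)/A_R=1-t^*$. Assumption 2 allows this graph-dependent lag law, so (13) applies with $t=t^*$.

For part (c), condition on the positions in (12):
$$C_A=2\,\mathbb E\big[h(Z)Z^2\{\mathrm{Cov}(\bar f,k-\bar f\mid Z)-\mathrm{Var}(\widehat f\mid X,X')\}\big].$$
When $r=0$, we have $k-\bar f=O_\infty(\tau^{-2})$. From (10),
$$\mathrm{Var}(\widehat f\mid X,X')=\frac1\tau\sum_{j\le m}\Big\{\frac{u_j(X)^2}{w(X')}+\frac{u_j(X')^2}{w(X)}\Big\}+O_\infty(\tau^{-2}).$$
Since $h(Z)>0$ almost surely, $C_A=-c/\tau+O(\tau^{-2})$ for some $c>0$. The quadratic in (14) is then negative for small $t>0$. □
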